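\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newcommand{\Si}{\Sigma}
\newcommand{\thh}{\widehat\theta}
\newcommand{\tht}{\widetilde\theta}
\newcommand{\muh}{\widehat\mu}
\newcommand{\ah}{\widehat a}
\newcommand{\ch}{\widehat c}
\newcommand{\lah}{\widehat\lambda}
\newcommand{\Os}{O_{*}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{A short proof of the Bartlett-type adjustment of confidence
intervals for network meta-analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Kojima (2022) gave Bartlett-type adjustments of the Wald, likelihood ratio,
and score confidence intervals for one treatment effect in a network
meta-analysis. With either maximum likelihood or restricted maximum
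likelihood, they reduce the coverage error to $O(N^{-3/2})$, where $N$ is the
number of observed contrasts. We give one short proof for all six cases. We
assume a normal model whose covariance matrix satisfies explicit smoothness,
eigenvalue, and identifiability conditions, with the true heterogeneity
parameter in the interior of its range. The constrained estimator is computed
at the true value of the effect.\\
Given the residuals, each test accepts, up to a negligible event, when a single
normal variable lies between two explicit endpoints. One Taylor expansion of
the normal distribution function then yields every adjustment term and the
error bound. No characteristic function, inversion formula, or Edgeworth
expansion is used.
\end{abstract}

\section{Introduction}

Network meta-analysis (NMA) compares several treatments by pooling trials, each
of which examines only some of them. Variation between the trials is usually
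described by a normal random effect, whose covariance matrix is fitted by the
maximum likelihood estimator (MLE) or the restricted maximum likelihood
estimator (REMLE).

When there are few trials, the error in this fit matters. The usual intervals
miss their nominal level by a term of order $N^{-1}$, where $N$ is the number
of observed contrasts. A Bartlett-type adjustment rescales the critical value
so as to cancel that term. For normal linear models, Rothenberg
\cite{Rothenberg1984b} computed corrected critical values for the Wald,
likelihood ratio (LR), and score tests, and found that the LR statistic is
approximately the average of the other two. Kojima and Kubokawa
\cite{Kojima2013} allowed more general estimators of the covariance parameters.
For NMA, Noma et al.\ \cite{Noma2018} obtained adjustments by the bootstrap.
Ito and Sugasawa \cite{Ito2019} adjusted a bivariate Wald region by expanding a
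characteristic function conditionally on the residuals. Michael
\cite{Michael2026} derived the LR factor for univariate meta-analysis from a
general formula for Bartlett corrections.

Our subject is Theorem 1 of Kojima \cite{Kojima2022}, which covers the three
statistics with both the MLE and the REMLE. Its derivation treats the
statistics one at a time. It starts from an assumption on the estimator, proves
separately that the constrained REMLE is consistent, and passes from stochastic
expansions to distribution functions by computing and inverting characteristic
functions.

In this paper, we prove the theorem by a single calculation. We locate the two
endpoints of the acceptance region while the residuals are held fixed. Moving
from the Wald test to the LR test shifts each endpoint by an explicit amount,
and moving to the score test shifts it twice as far. The coverage probability
is therefore read from the normal distribution function. The error bound
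follows because the normal density is bounded.

Several ingredients are classical. Averaging a Taylor expansion of the normal
distribution function over independent variance estimates goes back to Welch
\cite{Welch1947}. The corresponding independence for generalized least squares
was exploited by Rothenberg \cite{Rothenberg1984a} and by Kackar and Harville
\cite{Kackar1984}. Relation (\ref{eq:T}) below is a form of Rothenberg's
averaging relation \cite{Rothenberg1984b}, and the notation $a,b,c$ is taken
from \cite{Kojima2022}. What we add is the endpoint argument. It brings the LR
and score statistics, whose variance estimate is not a function of the
residuals, within Welch's method with a rigorous remainder.

The regularity conditions of \cite{Kojima2022} are placed in a supplement that
was not available to us, so we cannot compare them with ours line by line. We
work under the smoothness, eigenvalue, and identifiability conditions
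(A1)--(A3) below, with an interior true parameter. They concern only the model;
every property of the estimators that we need is proved.

Section 2 describes the model, the conditions, and the statistics. Section 3
derives the theorem, and Section 4 discusses the argument. Two lemmas on normal
moments are proved in the Appendix.

\section{The random effects model and its three statistics}

\subsection{Model and conditions}

The marginal model is
\[
y\sim\mathcal N(X\mu,\Si(\theta)),\qquad \theta\in\Theta\subset\mathbb R^q,
\]
where $X$ is an $N\times p$ matrix of rank $p$. We keep $p$, $q$, $\Theta$, and
the true value $\theta$ fixed as $N\to\infty$, and write $\eta$ for a variable
point of $\Theta$. In NMA, $\Si(\eta)=R+G(\eta)$ is block diagonal with blocks
$R_i+X_iV(\eta)X_i^T$. Here $R_i$ is the known covariance matrix of study $i$,
$X_i$ is its design matrix, and $V$ is the between-studies covariance matrix.
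The proof does not use this block form.

The letters $\kappa$ and $K$ denote positive constants that do not depend on
$N$ and may change from line to line. We write $\|\cdot\|$ for the operator
norm and $\|\cdot\|_F$ for the Frobenius norm. We assume the following for
large $N$.
\begin{itemize}
\item[(A1)] $\Theta$ is closed and convex, $\theta$ is an interior point, and
$\Si(\eta)\succeq\kappa I$ on $\Theta$. The matrix $\Si$ is four times
continuously differentiable. On each bounded subset of $\Theta$, it and these
derivatives are bounded in operator norm, uniformly in $N$.
\item[(A2)] On each bounded subset of $\Theta$ we have
$\|\Si(\eta)-\Si(\theta)\|_F^2\ge\kappa N|\eta-\theta|^2$, where $\kappa$ may
depend on the subset.
\item[(A3)] If $\Theta$ is unbounded, then for some $\omega\in(0,1)$ the
$\lceil\omega N\rceil$ largest eigenvalues of $\Si(\eta)$ tend to infinity as
$|\eta|\to\infty$, uniformly in $N$.
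\end{itemize}

Let $\Si_{(i)}=\partial\Si/\partial\eta_i$. The Fisher information $J$ for
$\theta$ has entries
$J_{ij}=\frac12\tr(\Si^{-1}\Si_{(i)}\Si^{-1}\Si_{(j)})$. In the usual NMA
models, $V$ is linear in $\eta$ and $\Theta=\{\eta:V(\eta)\succeq0\}$. The
conditions then hold if $\theta$ is interior, the eigenvalues of the $R_i$ are
bounded away from $0$ and $\infty$, and $J\succeq\kappa NI$. Indeed, in that
case $\|G(\eta)\|\le K|\eta|$ and $\|G(\eta)\|_F^2\ge\kappa N|\eta|^2$ for all
$\eta\in\mathbb R^q$, which gives (A1) and (A2). For $\eta\in\Theta$, these two
bounds force at least $\kappa N/(2K^2)$ eigenvalues of $G(\eta)$ to be at least
$|\eta|\sqrt{\kappa/2}$, which gives (A3).

\subsection{Wald, LR, and score statistics}

Fix $r\neq0$ and consider $H_0:r^T\mu=r^T\mu_0$. With $\Si=\Si(\eta)$, put
\begin{align*}
\muh(\eta)&=(X^T\Si^{-1}X)^{-1}X^T\Si^{-1}y,\qquad
h(\eta)=\{r^T(X^T\Si^{-1}X)^{-1}r\}^{1/2},\\
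P(\eta)&=\Si^{-1}-\Si^{-1}X(X^T\Si^{-1}X)^{-1}X^T\Si^{-1},\\
W(\eta)&=\{r^T\muh(\eta)-r^T\mu_0\}^2/h(\eta)^2 .
\end{align*}
Up to a constant, the log likelihood to be maximized is
$\ell(\eta)=-\frac12d(\eta)-\frac12y^TP(\eta)y$, where
\[
d=\begin{cases}
\ln\det\Si&\text{for the MLE},\\
\ln\det\Si+\ln\det(X^T\Si^{-1}X)-\ln\det(X^TX)&\text{for the REMLE}.
\end{cases}
\]
Imposing $H_0$ adds $W(\eta)$ to the residual sum of squares $y^TP(\eta)y$. In
both cases, the constrained log likelihood of \cite{Kojima2022} is therefore
$\ell-W/2$. Let $\thh$ maximize $\ell$ and let $\tht$ maximize $\ell-W/2$ over
$\Theta$. Ties are broken by a measurable rule depending only on the function
maximized. With $\delta=\ell(\tht)-\ell(\thh)$, the Wald, LR, and score
statistics are
\[
T_0=W(\thh),\qquad T_1=W(\tht)-2\delta,\qquad T_2=W(\tht).
\]

Coverage is the probability of accepting the true value, so from now on
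$r^T\mu_0=r^T\mu$. Then $W=(a+b)^2/(1-c)$, where
\[
a(\eta)=\frac{r^T\muh(\eta)-r^T\muh(\theta)}{h(\theta)},\qquad
b=\frac{r^T\muh(\theta)-r^T\mu}{h(\theta)},\qquad
c(\eta)=1-\frac{h(\eta)^2}{h(\theta)^2}.
\]
The residual vector $e=y-X\muh(\theta)$ is uncorrelated with $\muh(\theta)$.
Hence $b$ is standard normal and independent of $e$. Since $PX=0$ and
$\muh(\eta)-\muh(\theta)=(X^T\Si^{-1}X)^{-1}X^T\Si^{-1}e$, the functions $\ell$
and $a$ depend on the data only through $e$. The same is then true of $\thh$,
$\ah=a(\thh)$, and $\ch=c(\thh)$.

\section{Bartlett-type adjustment}

\subsection{Adjustment terms}

A derivative written without an argument is evaluated at $\theta$. The function
\[
L(\eta)=-\tfrac12\ln\det\Si(\eta)-\tfrac12\tr\{\Si(\eta)^{-1}\Si(\theta)\}
\]
satisfies $\nabla L=0$ and $\nabla^2L=-J$. As Step 1 below confirms, the
centered leading term of $\thh-\theta$ and the next term are
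\[
\thh_1=J^{-1}(\nabla\ell-E\nabla\ell),\qquad
\thh_2=J^{-1}\bigl\{E\nabla\ell+(\nabla^2\ell+J)\thh_1
+\tfrac12\nabla^3L[\thh_1,\thh_1]\bigr\}.
\]
The corresponding terms of $\ah$ and $\ch$ are
\[
a_1=\nabla a^T\thh_1,\qquad c_1=\nabla c^T\thh_1,\qquad
c_2=\nabla c^T\thh_2+\tfrac12\thh_1^T\nabla^2c\,\thh_1 .
\]
Because $c$ is nonrandom, $E[c_1]=0$. We regard $A=E[a_1^2]$, $B=E[c_2]$, and
$C=E[c_1^2]$ as functions of the true value $\theta$.

Fix $\alpha\in(0,1)$. Let $z$ be the upper $\alpha/2$ point of the standard
normal distribution, let $x=z^2$, and put
\begin{equation}\label{eq:lambda}
\lambda_k=A+B+\tfrac14(1+x)C-k\bigl(A+\tfrac14xC\bigr),\qquad k=0,1,2.
\end{equation}
The three factors of \cite{Kojima2022} are the numbers $1+\lambda_k(\thh)$.
Writing hats for evaluation at $\thh$, they are
\begin{align*}
w_{ad}&=1+\widehat A+\widehat B+\tfrac14(1+x)\widehat C,\\
lr_{ad}&=1+\widehat B+\tfrac14\widehat C,\\
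s_{ad}&=1-\widehat A+\widehat B+\tfrac14(1-x)\widehat C .
\end{align*}
They may be given any value if the information at $\thh$ is singular. We fix
$k$, write $\lah=\lambda_k(\thh)$, and compute $\Pr\{T_k\le x(1+\lah)\}$. We
use two lemmas, which are proved in the Appendix and involve neither $\thh$ nor
$\tht$.

\begin{lemma}\label{lem:bounds}
There are a fixed compact convex neighborhood $\Theta_0\subset\Theta$ of
$\theta$ and a function $\rho\ge1$ of $e$, with every moment bounded in $N$,
such that the following hold for large $N$.
\begin{itemize}
\item[\rm(i)] Outside $\Theta_0$, $\ell\le L(\theta)-N$. On $\Theta_0$, the
derivatives of $L$ up to order four are $O(N)$, and
$L(\theta)-L(\eta)\ge\kappa N|\eta-\theta|^2$. In particular,
$J^{-1}=O(N^{-1})$.
\item[\rm(ii)] On $\Theta_0$, the functions $N^{-1/2}(\ell-L)$, $a$, $c$, and
$1/(1-c)$, and their derivatives up to order three, are bounded in norm by
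$\rho$.
\item[\rm(iii)] $E\nabla\ell=O(1)$ and $\Cov(\nabla\ell)=J+O(1)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:moments}
We have $A=E[\nabla a^TJ^{-1}\nabla a]+O(N^{-2})$ and
$C=\nabla c^TJ^{-1}\nabla c+O(N^{-2})$. The functions $NA$, $NB$, and $NC$ are
bounded and Lipschitz on a fixed neighborhood of $\theta$, uniformly in $N$.
\end{lemma}

\subsection{Coverage probability}

Let $\Omega=\{\rho\le N^\gamma,\ |b|\le N^\gamma\}$ with $\gamma>0$ small. By
Markov's inequality, $\Pr(\Omega^c)=O(N^{-m})$ for every $m$. We write
$Y=\Os(N^{-s})$ if, for large $N$,
\[
|Y|\le K(\rho+|b|)^KN^{-s}\quad\text{at every point of }\Omega .
\]
Only finitely many exponents $K$ will occur, and they do not depend on
$\gamma$. We choose $\gamma<1/4$ so small that all our $\Os(N^{-1/2})$ terms
tend to zero uniformly on $\Omega$. A translation $y\mapsto y+X\beta$ can move
$b$ to $0$ without changing $e$. Thus, if $Y$ is a function of $e$, the bound
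holds with $b=0$ whenever $\rho\le N^\gamma$.

\medskip\noindent
{\bf [Step 1.] The estimators.}
Since $W\ge0$ and $W(\theta)=b^2$, both $\eta=\thh$ and $\eta=\tht$ satisfy
$\ell(\eta)\ge\ell(\theta)-b^2/2$. On $\Omega$ the right side exceeds
$L(\theta)-N$, so $\eta\in\Theta_0$. Lemma \ref{lem:bounds} then gives
\[
\kappa N|\eta-\theta|^2\le L(\theta)-L(\eta)
\le\rho\sqrt N\,|\eta-\theta|+b^2/2 .
\]
Hence both estimators are $\theta+\Os(N^{-1/2})$. On $\Omega$ they are interior
points, and so
\begin{equation}\label{eq:stat}
\nabla\ell(\thh)=0,\qquad \nabla\ell(\tht)=\tfrac12\nabla W(\tht).
\end{equation}
Put $u=\thh-\theta$. Expanding $L$ and $\ell-L$ separately in the first
equation, we get
\[
Ju=\nabla\ell+(\nabla^2\ell+J)u+\tfrac12\nabla^3L[u,u]+\Os(N^{-1/2}).
\]
The second and third terms on the right are $\Os(1)$, so
$u=\thh_1+\Os(N^{-1})$. Substituting this back gives
$u=\thh_1+\thh_2+\Os(N^{-3/2})$. By Taylor's formula and Lemma
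\ref{lem:moments},
\begin{equation}\label{eq:ac}
\ah=a_1+\Os(N^{-1}),\quad \ch=c_1+c_2+\Os(N^{-3/2}),\quad
\lah=\lambda_k(\theta)+\Os(N^{-3/2}).
\end{equation}
Here $a_1,c_1=\Os(N^{-1/2})$ and $c_2,\lambda_k(\theta)=\Os(N^{-1})$.

\medskip\noindent
{\bf [Step 2.] The three statistics.}
Let $\sigma=\sqrt{1-\ch}$ and $t=(\ah+b)/\sigma$, so that $T_0=t^2$ and
$t=b+\Os(N^{-1/2})$. For real $s$, put
\[
g(s)=s\nabla a+\tfrac12s^2\nabla c,\qquad Q(s)=g(s)^TJ^{-1}g(s).
\]
The coefficients of the polynomial $Q$ are functions of $e$ and are
$\Os(N^{-1})$. Differentiating $W=(a+b)^2/(1-c)$ at $\theta$ gives
$\nabla W=2g(b)$, and the second derivatives of $W$ are $\Os(1)$ on $\Theta_0$.
On the segment from $\thh$ to $\tht$, we therefore have
\[
\nabla W(\eta)=2g(t)+\Os(N^{-1/2}),\qquad
\nabla^2\ell(\eta)=-J+\Os(N^{1/2}).
\]
Let $\Delta=\tht-\thh$, which is $\Os(N^{-1/2})$ by Step 1. The difference of
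the two equations (\ref{eq:stat}) reads
$\{-J+\Os(N^{1/2})\}\Delta=g(t)+\Os(N^{-1/2})$. This gives first
$\Delta=\Os(N^{-1})$, and then $\Delta=-J^{-1}g(t)+\Os(N^{-3/2})$. Up to errors
$\Os(N^{-3/2})$, it follows that
\[
T_2-T_0=2g(t)^T\Delta=-2Q(t),\qquad -2\delta=\Delta^TJ\Delta=Q(t).
\]
Since $T_1=T_2-2\delta$, we obtain
\begin{equation}\label{eq:T}
T_k=t^2-kQ(t)+\Os(N^{-3/2}),\qquad k=0,1,2.
\end{equation}
The constrained estimator does not appear again.

\medskip\noindent
{\bf [Step 3.] The endpoints.}
The small term $Q(t)$ affects the decision only when $t$ is close to $\pm z$.
We therefore define two functions of $e$,
\[
z_\pm=z+\frac{x\lah+kQ(\pm z)}{2z}=z+\Os(N^{-1}),
\]
and claim that
\begin{equation}\label{eq:interval}
\Pr\{T_k\le x(1+\lah)\}=\Pr(-z_-\le t\le z_+,\ \rho\le N^\gamma)+O(N^{-3/2}).
\end{equation}
Squaring gives $z_+^2=x(1+\lah)+kQ(z_+)+\Os(N^{-2})$. Also
$Q(t)-Q(z_+)=(t-z_+)\Os(N^{-1})$. Hence (\ref{eq:T}) becomes
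\[
T_k-x(1+\lah)=(t-z_+)\{t+z_++\Os(N^{-1})\}+\Os(N^{-3/2}).
\]
On $\Omega\cap\{t\ge0\}$, the factor in braces is at least $z/2$. There the two
events in (\ref{eq:interval}) can disagree only if
$|t-z_+|\le K(\rho+|b|)^KN^{-3/2}$. This inequality forces
$|b|=|\sigma t-\ah|\le z+1$ for large $N$. After increasing $K$, it therefore
implies
\[
|t-z_+|\le K\rho^KN^{-3/2}.
\]
The center and the length of this interval depend only on $e$. Given $e$ with
$\rho\le N^\gamma$, the variable $t$ is normal with density at most
$\sigma/\sqrt{2\pi}\le1$. The probability of disagreement on
$\Omega\cap\{t\ge0\}$ is thus at most $2KE[\rho^K]N^{-3/2}=O(N^{-3/2})$. For
$t<0$, apply the same argument to $-t$, $Q(-\,\cdot\,)$, and $z_-$. Since
$\Pr(\Omega^c)=O(N^{-3/2})$, this proves (\ref{eq:interval}).

\medskip\noindent
{\bf [Step 4.] The normal integral.}
Let $\Phi$ and $\phi$ be the standard normal distribution function and density.
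On $\{\rho\le N^\gamma\}$, the independence of $b$ and $e$ gives exactly
\[
\Pr(-z_-\le t\le z_+\mid e)=\Phi(z+v_+)+\Phi(z+v_-)-1,\qquad
v_\pm=\sigma z_\pm\mp\ah-z .
\]
We have $\sigma=1-\ch/2-\ch^{\,2}/8+\Os(N^{-3/2})$ and $Q(z)+Q(-z)=2xD$, where
\[
D=\nabla a^TJ^{-1}\nabla a+\tfrac14x\,\nabla c^TJ^{-1}\nabla c .
\]
Thus $v_\pm=\mp\ah-z\ch/2+\Os(N^{-1})$ and, up to errors $\Os(N^{-3/2})$,
\[
v_++v_-=z\bigl(\lah+kD-\ch-\tfrac14\ch^{\,2}\bigr),\qquad
v_+^2+v_-^2=2\ah^2+\tfrac12x\ch^{\,2}.
\]
Now use $\Phi(z+v)=\Phi(z)+\phi(z)(v-zv^2/2)+O(|v|^3)$ and (\ref{eq:ac}). The
conditional probability equals
\begin{equation}\label{eq:main}
1-\alpha+z\phi(z)\bigl\{\lambda_k(\theta)+kD-a_1^2-c_1-c_2
-\tfrac14(1+x)c_1^2\bigr\}+\Os(N^{-3/2}).
\end{equation}
We integrate this over $\{\rho\le N^\gamma\}$. The remainder is a function of
$e$, so it contributes $O(N^{-3/2})$. The other terms are bounded everywhere by
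$K\rho^K$, by Lemma \ref{lem:bounds}. By the Cauchy--Schwarz inequality,
extending their integral to the whole sample space costs $O(N^{-3/2})$.
Finally, $E[c_1]=0$, and $E[D]=A+xC/4+O(N^{-2})$ by Lemma \ref{lem:moments}. By
(\ref{eq:lambda}), the expression in braces has expectation $O(N^{-2})$. We
have proved the following theorem.

\medskip
\begin{mdframed}
\noindent\textbf{\textit{Theorem} 1.}\\
Assume the normal model with (A1)--(A3). Let $\thh$ be the MLE or the REMLE,
and let $\tht$ be the corresponding constrained estimator at
$r^T\mu_0=r^T\mu$. For each fixed $\alpha\in(0,1)$ and $k=0,1,2$,
\[
\Pr\bigl[T_k\le z^2\{1+\lambda_k(\thh)\}\bigr]=1-\alpha+O(N^{-3/2}).
\]
Equivalently, each of the following intervals has coverage probability
$1-\alpha+O(N^{-3/2})$. An interval with a negative radicand is taken to be
empty.

\medskip\noindent{\bf Adjusted Wald interval.}
\[
|r^T\mu-r^T\muh(\thh)|\le z\,h(\thh)\sqrt{w_{ad}} .
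\]
{\bf Adjusted LR interval.}
\[
|r^T\mu-r^T\muh(\tht)|\le h(\tht)\sqrt{z^2\,lr_{ad}+2\delta} .
\]
{\bf Adjusted score interval.}
\[
|r^T\mu-r^T\muh(\tht)|\le z\,h(\tht)\sqrt{s_{ad}} .
\]
\end{mdframed}
\medskip

The proof uses only two facts about $\lah$: it is a function of $e$, and it
satisfies (\ref{eq:ac}). The theorem therefore also holds with any formulas for
$A$, $B$, and $C$ that agree with ours up to $O(N^{-3/2})$, uniformly near
$\theta$.

As an example, let $\Si(\eta)=\eta I$ on $\Theta=[\kappa,\infty)$. Then $a=0$,
$c(\eta)=1-\eta/\theta$, and $\thh_1=\{|e|^2-(N-p)\theta\}/N$. The definitions
give $A=0$ and $C=2(N-p)/N^2$, with $B=p/N$ for the MLE and $B=0$ for the
REMLE. (The value $C=1/(2N)$ printed for this example in \cite{Kojima2022}
should be $2/N$ to leading order.) For the MLE with $p=1$, we recover the
classical factor $lr_{ad}=1+3/(2N)+O(N^{-2})$, which is also used as a check in
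\cite{Michael2026}.

\section{Discussion}

All six adjustments follow from the one formula (\ref{eq:main}). The choice of
statistic enters through the integer $k$. The choice between the MLE and the
REMLE plays no part in Steps 1--4. The constrained estimator needs no theory of
its own: one inequality localizes it together with $\thh$, and one subtraction
of likelihood equations removes it. The terms that are odd in $a$ cancel
between the two endpoints before any expectation is taken.

The main saving is Step 3. Neither an $O_p(N^{-3/2})$ remainder nor a pointwise
expansion of a characteristic function is enough, by itself, to bound an error
in probability by $O(N^{-3/2})$. A proof along those lines needs a further
argument to justify the inversion. Here a factorization and the bound on a
normal density replace the characteristic functions, their inversion, and that
justification.

The LR and score intervals depend on $\mu_0$ through $\tht$. We evaluate them
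at the true value, as the simulations in \cite{Kojima2022} do. Their coverage
is then that of the confidence set consisting of all values $r^T\mu_0$ accepted
by the adjusted test. This reading is necessary. In the example above, take $X$
to be a column of ones and fix $\mu_0\ne\mu$. Then $\tht$ tends to
$\theta+(\mu-\mu_0)^2$, and the score interval overcovers even in the limit.

The argument relies on normality, on a single contrast, and on an interior
value of $\theta$. We have not treated the bootstrap refinement, which is
Theorem 2 of \cite{Kojima2022}.

\appendix
\section{Appendix}

Replace $X$, $\mu$, and $r$ by $XH$, $H^{-1}\mu$, and $Hr/|Hr|$, where
$H=(X^TX)^{-1/2}$. This changes none of $e$, $\ell$, $a$, $b$, and $c$, so we
may assume that $X^TX=I$ and $|r|=1$. The eigenvalues of $X^T\Si^{-1}X$ then
lie between the extreme eigenvalues of $\Si^{-1}$. By (A1), the quantities
$\Si^{-1}$, $(X^T\Si^{-1}X)^{-1}$, $P$, $h$, and $1/h$, with their derivatives
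up to order four, are bounded on bounded subsets of $\Theta$, uniformly in $N$.

Write $\epsilon=y-X\mu=\Si(\theta)^{1/2}\xi$ with $\xi\sim\mathcal N(0,I)$. For
a symmetric matrix $M$, a vector $w$, and a number $s$, consider
\begin{equation}\label{eq:form}
F=N^{-1/2}(\xi^TM\xi-\tr M)+w^T\xi+s .
\end{equation}
After diagonalizing $M$, the first term is a normalized sum of independent
centered variables. Expanding its even moments gives, for every $m\ge1$,
\begin{equation}\label{eq:Lm}
(E|F|^m)^{1/m}\le K_m(\|M\|+|w|+|s|).
\end{equation}

\subsection{Proof of Lemma \ref{lem:bounds}}

(i) Since $P\succeq0$, we have $\ell\le-d/2$. For the MLE, $d$ is the sum of
the logarithms of the eigenvalues of $\Si$. For the REMLE, $d$ is at least the
same sum over the $N-p$ smallest eigenvalues. This is because, by interlacing,
$\det(X^T\Si^{-1}X)$ is at least the product of the $p$ smallest eigenvalues of
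$\Si^{-1}$. If $\Theta$ is unbounded, (A1) and (A3) now show that
$d(\eta)/N\to\infty$ as $|\eta|\to\infty$, uniformly in large $N$. Since
$L(\theta)=O(N)$, we may take $\Theta_0$ to be the intersection of $\Theta$
with a large closed ball. If $\Theta$ is bounded, take $\Theta_0=\Theta$. In
either case, it also follows that the two maximizers exist.

The derivatives of $L$ on $\Theta_0$ are traces of bounded $N\times N$
matrices, so they are $O(N)$. The eigenvalues $\nu_j$ of
$\Si(\eta)^{-1/2}\Si(\theta)\Si(\eta)^{-1/2}$ are bounded on $\Theta_0$. Hence,
with $\kappa$ changing at each step,
\[
L(\theta)-L(\eta)=\tfrac12\sum_j(\nu_j-1-\ln\nu_j)
\ge\kappa\sum_j(\nu_j-1)^2\ge\kappa\|\Si(\eta)-\Si(\theta)\|_F^2 .
\]
Now apply (A2). Letting $\eta\to\theta$ gives $J\succeq\kappa NI$.

(ii) We have $\ell-L=-\frac12(\epsilon^TP\epsilon-E[\epsilon^TP\epsilon])+f$,
where
\[
f=\tfrac12\tr\{(X^T\Si^{-1}X)^{-1}X^T\Si^{-1}\Si(\theta)\Si^{-1}X\}
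-\tfrac12(d-\ln\det\Si).
\]
This involves only the trace and, for the REMLE, the log determinant of
$p\times p$ matrices. So $f$ and its derivatives up to order four are bounded
on $\Theta_0$. Moreover, $a$ is linear in $\xi$ and $c$ is nonrandom.
Consequently, each function in (ii), and each of its partial derivatives up to
order four, has the form (\ref{eq:form}) with $M$, $w$, and $s$ bounded on
$\Theta_0$.

Sobolev's inequality \cite[Theorem 4.12]{Adams2003} states that, for $m>q$,
every continuously differentiable function $F$ on the convex body
$\Theta_0\subset\mathbb R^q$ satisfies
\[
\sup_{\Theta_0}|F|^m\le K\int_{\Theta_0}\{|F(\eta)|^m+|\nabla F(\eta)|^m\}\,d\eta ,
\]
where $K$ depends only on $m$ and $\Theta_0$. Taking expectations and using
(\ref{eq:Lm}), we see that all the suprema required in (ii) have bounded
moments. Let $\rho$ be one plus their sum. It is a function of $e$.

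(iii) We have $E\nabla\ell=\nabla f=O(1)$. The identities
$\partial P/\partial\eta_i=-P\Si_{(i)}P$ and $P\Si P=P$ show that
$\Cov(\nabla\ell)$ has entries $\frac12\tr(P\Si_{(i)}P\Si_{(j)})$. These equal
$J_{ij}+O(1)$, because $\Si^{-1}-P$ has rank $p$ and bounded norm. \qed

\subsection{Proof of Lemma \ref{lem:moments}}

By Lemma \ref{lem:bounds}, $E[\thh_1\thh_1^T]=J^{-1}+O(N^{-2})$, which gives
the formula for $C$. The coordinates of $\nabla a$ and $\thh_1$ have the forms
$w_i^T\xi$ and $\thh_{1i}=N^{-1}(\xi^TM_i\xi-\tr M_i)$, with $w_i$ bounded and
$M_i$ symmetric and bounded. Let $\partial_w$ denote differentiation in $\xi$
along $w$. Two integrations by parts against the normal density give
\[
E[(w_i^T\xi)(w_j^T\xi)\thh_{1i}\thh_{1j}]
=w_i^Tw_j\,E[\thh_{1i}\thh_{1j}]
+E[\partial_{w_i}\partial_{w_j}(\thh_{1i}\thh_{1j})].
\]
The last term is $O(N^{-2})$. Indeed, $\partial_w\thh_{1i}=2N^{-1}w^TM_i\xi$,
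the second derivatives are constants, and $E\thh_1=0$. Summing over $i$ and $j$
gives the formula for $A$.

Now let the true value vary over a small ball around $\theta$, with the same
$\xi$ throughout. By (A1), $J/N$ is Lipschitz, so it remains uniformly positive
definite if the ball is small enough. The nonrandom quantities $NJ^{-1}$,
$E\nabla\ell$, $N^{-1}\nabla^3L$, $\nabla c$, and $\nabla^2c$ are then bounded
and Lipschitz. So is $\Si^{1/2}$, because $\Si\succeq\kappa I$. It follows that
the entries of $\sqrt N\,\thh_1$, $N^{-1/2}(\nabla^2\ell+J)$, and $\nabla a$
have the form (\ref{eq:form}) with $M$, $w$, and $s$ bounded and Lipschitz. By
(\ref{eq:Lm}), these entries are bounded and Lipschitz in every $L^m$ norm.
Each of $Na_1^2$, $Nc_2$, and $Nc_1^2$ is a fixed polynomial in these entries
and the five nonrandom quantities. H\"older's inequality completes the proof.
\qed

\end{document}
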